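# Betting-Independent Card Abstraction with Tight Ackermann Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Card abstractions for poker-like games are usually computed from the cards alone and then combined with whatever betting tree is to be solved. Existing theory bounds the error of a given abstraction. It does not say whether a small abstraction with low error exists, or how many buckets one needs. We answer both questions for guarantees that hold under every betting structure. First, we give an exact, strategy-independent formula for the worst-case error of a perfect-recall card abstraction. Second, we show that every deal with independent cards has an abstraction, of size independent of the deck, whose equilibria are $\epsilon$-Nash equilibria under all betting structures at once. This holds for general-sum $n$-player games. Third, we determine the order of growth of that size. When hands are compared at a showdown and $r$ rounds of cards follow the first, the worst-case number of buckets is $A_r(\epsilon^{-\Theta(1)})$, where $A_1$ is the tower function and $A_{t+1}$ iterates $A_t$. Thus each round of cards costs exactly one level of the Ackermann hierarchy. Allowing arbitrary outcomes in place of a showdown costs exactly one more level. The lower bounds hold for two-player zero-sum games and for imperfect-recall abstractions, and even if only the value of the game must be preserved.

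**Keywords:** Extensive-form game · abstraction · Nash equilibrium · regularity lemma · Ackermann hierarchy.

## 1 Introduction

Large imperfect-information games are commonly solved by grouping similar hands into *buckets*, solving the smaller game, and using the result in the original game [4]. The standard bucketing algorithms look only at the cards [10, 12, 6, 3], so one card abstraction can be reused when stacks, bet sizes or payoffs change. For lossless abstraction this separation of cards from betting was justified by Gilpin and Sandholm [9]. Lossy abstraction is harder to understand. Refining an abstraction can make its equilibria worse [20], and the leading algorithms discard certain distinctions however many buckets they are given [5].

Lanctot et al. [16] and Kroer and Sandholm [13, 14] bound the error of abstractions that satisfy structural conditions. The framework of Kroer and Sandholm [15], which is our starting point, unifies these results. Its general error decomposition depends on the computed equilibrium and on a best response. Removing the dependence on the best response takes an assumption on the opponents' reach probabilities, and the authors show by example that this assumption cannot simply be dropped. These results evaluate an abstraction that has already been supplied. They leave open what a guarantee computed from the cards alone can achieve. Which abstractions have one? Is there always such an abstraction that is much smaller than the deck? How small can it be?

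Two results on information dealt in a single round bear on these questions. Gensbittel, Pęski and Renault [8] show that, when signals may be arbitrarily correlated, no bounded number of signals approximates the values of all zero-sum games. Bedaywi et al. [1] use weak regularity to coarsen the observations in common-interest communication games, with an error that grows with the length of the protocol.

We answer the three questions for multi-round games with independent or boundedly correlated cards. The worst-case error of a perfect-recall abstraction equals a deficiency that measures how well a player can simulate their cards from their buckets (Theorem 1). Abstractions with small error always exist, with size independent of both the deck and the betting structure (Theorem 2). Their optimal size lies at level $r$ of the Ackermann hierarchy for showdowns, and at level $r+1$ in general (Theorems 2 and 3). For the dealing schedule of Texas hold'em, this is two levels above the tower function. In our hard games each player moves at most once per round. Hence no error bound that sees the betting tree only through its depth and payoff range can certify smaller card abstractions for all deals.

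Theorem 1 is a sequential form of the randomization criterion of Blackwell [2] and Le Cam [17]. Its counterpart for values of one-round zero-sum games is in [8]. The upper bound uses the entropy-increment proof of Szemerédi's regularity lemma [19]. The lower bound borrows two ideas. One is Gowers' method of making each partition force an exponentially finer one [11], which Garbe and Hladký [7] adapted to a degree condition close to our one-round setting. The other is a game that punishes inconsistent reports, as in [8]. Ackermann lower bounds are known for hypergraph regularity [18], but we do not use them. Our construction is direct, and it constrains every near-optimal strategy of one explicit game.

## 2 Card games

There are $n\ge2$ players and rounds $0,\dots,r$. A *deal* is a joint distribution $P$ of finitely-valued random variables: a public card $c_t$ and private cards $p_t^1,\dots,p_t^n$ for each round $t$, and an *outcome* $\omega\in\Omega$. A card may be any signal, including a constant. The *board* is $C_t=(c_0,\dots,c_t)$, and Player $i$'s *hand* is $S_t^i=(C_t,p_0^i,\dots,p_t^i)$. We write $S^i=S_r^i$. Variables with subscript $-1$ are constant.

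A deal is *independent* if its cards are mutually independent. The outcome may depend on the cards arbitrarily. A deal is *$K$-bounded* if the distribution of its cards is pointwise at most $K$ times a product distribution. It is a *showdown deal* if each player has a real-valued strength determined by $S^i$, and $\omega$ is the ranking of these strengths, with ties allowed. Two-player Texas hold'em is a 3-bounded showdown deal with $r=3$.

A *betting structure* is a finite extensive-form game with perfect recall and no cards. Its information sets are labeled with rounds in $\{-1,0,\dots,r\}$, and the labels do not decrease along any path. Round $-1$ holds any moves made before the deal, such as declining to play. Each leaf $z$ carries payoffs $u_i(z,\omega)\in[0,1]$. We call the structure *zero-sum* if the payoffs sum to 1, and *public* if all moves are observed. A move that the other players never observe is *sealed*.

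A deal and a betting structure define a game in which Player $i$, at a round-$t$ information set, knows that information set and $S^i_t$. An *$\epsilon$-Nash equilibrium* is a profile of mixed strategies from which no player can gain more than $\epsilon$ by deviating.

We write $\mathrm{TV}$ for total variation distance, and $H$ and $I$ for entropy and mutual information in nats. With $f^{(j)}$ denoting the $j$-fold iterate of $f$, let
$$A_0(x)=2^x,\qquad A_t(x)=A_{t-1}^{(x)}(1)\quad(t\ge1).$$
Non-integer arguments are rounded up. Each $A_t$ is increasing, $A_t(x)\ge2^x$, and $A_{t-1}^{(j)}(x)\le A_t(j+x)$.

## 3 Card abstractions

A *card abstraction* $B$ assigns to each hand $S_t^i$ a bucket $B_t^i$. Its *size* is the largest number of buckets of one player in one round. It has *perfect recall* if $B_t^i$ always determines $B_{t-1}^i$. We also write $B$ for the list of all buckets in all rounds, and $B^{-i}$ for those of the players other than $i$.

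In the *abstract game*, a pure strategy chooses an action from the betting information set and the current bucket. Players use mixtures of these strategies. With perfect recall this is equivalent to using behavioral strategies. Without it, mixtures are needed for equilibria to exist [21]. Actions are not abstracted, so every abstract strategy is also a strategy of the original game.

**Definition 1 (Error).** *The error $\operatorname{err}(B)$ is the least $\epsilon$ such that, for every betting structure, every Nash equilibrium of the abstract game is an $\epsilon$-Nash equilibrium of the original game.*

## 4 Measuring what an abstraction loses

A *simulator* for Player $i$ outputs, in each round $t$, a pair of cards $(\tilde c_t,\tilde p_t^i)$. It uses only $B_0^i,\dots,B_t^i$ and private randomness. Let $\tilde S^i$ be the resulting hand. The *deficiency* of $B$ is $\delta(B)=\max_i\delta_i$, where
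$$\delta_i=\min_{\text{simulators}}\mathrm{TV}\big((S^i,B^{-i},\omega),\,(\tilde S^i,B^{-i},\omega)\big).$$
This is the value of a linear program that involves no payoffs or betting strategies.

**Theorem 1.** *Let $B$ be a card abstraction of any deal.*

*(i) If $B$ has perfect recall then, for every betting structure, every $\epsilon$-Nash equilibrium of the abstract game is an $(\epsilon+\delta(B))$-Nash equilibrium of the original game.*

*(ii) There is a public zero-sum betting structure with an abstract Nash equilibrium from which some player can gain $\delta(B)$ in the original game.*

*Hence $\operatorname{err}(B)\ge\delta(B)$, with equality under perfect recall.*

Next we bound the deficiency by terms that each concern one round. Call $B$ *layered* if
$$B_t^i=(B_{t-1}^i,D_t,L_t^i),$$
where the *board label* $D_t$ is a function of $C_t$ and the *hand label* $L_t^i$ is a function of $S_t^i$. Layered abstractions have perfect recall. Define
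$$a_t^i=I(L_t^i;C_t\mid B_{t-1}^i,D_t),\qquad b_t^i=I(D_t,L_t^i;S_{t-1}^i\mid B_{t-1}^i),\qquad e^i=I(\omega;S^i\mid B).$$

**Lemma 1.** *For a layered abstraction of an independent deal,*
$$\delta_i^2\le2\Big(e^i+\sum_{t=0}^r\Big(b_t^i+\sum_{j\ne i}a_t^j\Big)\Big).$$

The term $b_t^i$ is small when hands in one bucket have similar distributions over the next round's buckets. This is the aim of potential-aware clustering [10, 6]. The term $a_t^i$ is small when boards with one label move hands between buckets in similar ways.

## 5 Abstractions whose size is independent of the deck

These two requirements interfere with each other. Refining the board labels can spoil $b_t^i$. Repairing $b_t^i$ refines the previous round's buckets, which can spoil $a_t^i$. The next lemma shows that the process ends.

**Lemma 2.** *Let $\eta>0$, and let $x\ge\max\{20,n,2/\eta\}$ be an integer. For each $i$, let $L^i$ be a function of $S_t^i$ with at most $x$ values. There is a layered abstraction of rounds $0,\dots,t$, of size at most $A_t(x^4)$, with $L_t^i=L^i$ and $a_s^i,b_s^i\le\eta$ for all $i$ and all $s\le t$.*

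**Theorem 2.** *There is an absolute constant $\kappa$ such that the following holds for $0<\epsilon<1$.*

*(i) Every independent showdown deal with $r\ge1$ has a perfect-recall abstraction of error at most $\epsilon$ and size at most $A_r\big((nr/\epsilon)^\kappa\big)$.*

*(ii) Every $K$-bounded deal has a perfect-recall abstraction of error at most $\epsilon$ and size at most $A_{r+1}\big((n(r+1)K\log_2(2|\Omega|)/\epsilon)^\kappa\big)$.*

The abstractions are built without solving any game. By Theorem 1, they also carry approximate equilibria over to the original game. Some restriction on correlation is necessary, even for $r=0$, by the result of [8] mentioned above.

Level $r$ also suffices for a showdown in which a fixed number $j$ of cards are dealt from one shuffled deck. If the deck has at least $2j^2/\epsilon$ cards, dealing with replacement changes the distribution by at most $\epsilon/4$, and so changes $\delta$ by at most $\epsilon/2$. A smaller deck has at most $(2j^2/\epsilon)^j$ hands.

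## 6 Necessity of Ackermann size

Call a strategy *$k$-coarse* if it is a mixture of pure strategies, each of which divides the round-0 hands into at most $k$ classes and makes the same round-0 moves within each class. Later moves are unrestricted. Every abstract strategy of an abstraction of size $k$ is $k$-coarse, with or without perfect recall.

**Theorem 3.** *Let $m\ge1$ be an integer. In each case below there are an independent two-player deal and a zero-sum betting structure, in which each player makes at most one move per round and all moves are sealed, with the following property. Let $v$ be the value of the game. Against one fixed optimal strategy of Player 2, every $k$-coarse strategy of Player 1 with $k<A_d(m)$ earns at most $v-\gamma$.*

*(i) $r\ge1$, $d=r$, $\gamma=2^{-80}m^{-28}$, and the deal is a showdown deal.*

*(ii) $r\ge0$, $d=r+1$, $\gamma=3/16$, and the outcome has $14m+21$ bits.*

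So in these games a smaller abstraction contains no good strategy at all. Restricting to public betting does not help. Neither does allowing the abstract game to use different signals and chance probabilities.

**Corollary 1.** *Let $P$, $d$ and $\gamma$ be as in either case of Theorem 3.*

*(i) For every card abstraction of $P$ of size less than $A_d(m)$, some public zero-sum betting structure has an abstract Nash equilibrium from which a player can gain at least $\gamma/2$.*

*(ii) Let $P'$ be any two-player deal with the same rounds and outcome set in which Player 1 has fewer than $A_d(m)$ round-0 hands. The values of some zero-sum betting structure under $P$ and $P'$ differ by at least $\gamma/2$.*

Taking $m=\lceil\epsilon^{-1/30}\rceil$ and using Theorem 2(i) gives our main conclusion.

**Corollary 2.** *Let $k_r(\epsilon)$ be the least $k$ such that every independent two-player showdown deal with rounds $0,\dots,r$ has an abstraction of size at most $k$ and error at most $\epsilon$. There is an absolute constant $\epsilon_0>0$ such that, for all $r\ge1$ and $0<\epsilon\le\epsilon_0$,*
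$$A_r\big(\epsilon^{-1/30}\big)\le k_r(\epsilon)\le A_r\big((2r/\epsilon)^\kappa\big).$$

In particular, at a sufficiently small fixed accuracy, no primitive recursive function of $r$ bounds the number of buckets. For general outcomes, with $r$ fixed and a fixed $\epsilon<3/32$, the same argument gives size $A_{r+1}\big((\log|\Omega|)^{\Theta(1)}\big)$.

These are worst-case results. The hard games have enormous decks and action sets, so they do not tell us how many buckets a 52-card deck or a particular small betting tree needs. We have not tried to match the polynomials inside $A_r$.

### 6.1 The construction

The players will be asked to report information about their cards. A long report can be checked against one short symbol of its encoding, provided the reporter does not know which symbol will be used. A checked report can then supply both the positions and the symbols for further checks. Reusing positions produces a tower. Reusing symbols produces the higher levels.

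Fix integers $d,m\ge1$ and $\beta\ge7$, and put $\beta_t=\beta+d-t$ for $1\le t\le d$. We need the following form of the Gilbert–Varshamov bound.

**Lemma 3.** *For $\ell\ge\beta_t$ and $\lambda\le2^{\ell-\beta_t+3}$ there is a map $\mathrm{Enc}:\{0,1\}^\lambda\times\{0,1\}^\ell\to\{0,1\}^{\beta_t}$ such that, for all $V\ne V'$ and uniform $J$,*
$$\Pr[\mathrm{Enc}(V,J)=\mathrm{Enc}(V',J)]\le2^{3-\beta_t}.$$

A *claim of level $t$* consists of an owner, a *value* $V$, an *index* $J$, and the *symbol* $\mathrm{Enc}(V,J)\in\{0,1\}^{\beta_t}$.

We use independent cards $h,c_1,\dots,c_d$, where $h$ is Player 1's private card in round 0. Each card is a list of independent uniform bit strings. To *draw* a string in a card is to add a new string to its list. A *gadget* has a level, an integer parameter, an ordered list of claims, and two strings called its *tape* and its *output*.

A gadget of level 0 with parameter $\ell$ draws a string of length $2^{\ell-\beta_1+3}$ in $h$. This string is both its tape and its output. It has no claims.

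A gadget of level $t\ge1$ with parameter $k$ draws a string $T_0$ of length $3\beta_t$ in $c_t$. Then it does the following for $j=1,\dots,k$.

1. Build a new gadget of level $t-1$ with parameter $|T_{j-1}|$. Call its tape $N_j$ and its output $X_j$.
2. *Stage $2j-1$.* List a level-$t$ claim of Player 1 with value $N_j$ and index $T_{j-1}$. Then list all claims of the gadget just built, in their order.
3. *Stage $2j$.* Draw a string $T_j$ of length $|X_j|$ in $c_t$. List a level-$t$ claim of Player 2 with value $T_j$ and index $X_j$.

Its tape is $(T_0,\sigma_1,\dots,\sigma_{2k})$, where $\sigma_s$ is the symbol of the level-$t$ claim in stage $s$. Its output is $X_k$.

The *main gadget* has level $d$ and parameter $m$. Its stage $2j$ has *input* $X_j$, and its stage $2j+1$ has input $T_j$ for $j\ge1$. Stage 1 has no input.

**Lemma 4.** *All claims meet the length conditions of Lemma 3, and the main gadget has the following properties.*

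*(a) Its output is a drawn string in $h$ of at least $A_d(m)$ bits, and is the value of a level-1 claim of Player 1.*

*(b) A level-$t$ claim of Player 1 has a value determined by $h,c_1,\dots,c_{t-1}$ and an index drawn in $c_t$. A level-$t$ claim of Player 2 has a value drawn in $c_t$ and an index drawn in $h$.*

*(c) Each index and symbol in stage $s$ is a fixed substring of $(T_0,\sigma_s)$, of the input of stage $s$, or of the value of an earlier claim in stage $s$. The input of stage $s>1$ is the value of a claim in stage $s-1$. That claim belongs to Player 1 if $s$ is even and to Player 2 if $s$ is odd.*

In the game, each player submits sealed reports of the values of their claims. A referee tests the claims in order and fines the owner of the first one that fails. Appendix F shows that truthful reporting is optimal, and that lying costs an amount proportional to the probability of lying at all. This cost does not shrink with the number of claims inside the stages. Player 1 must therefore report the output in round 0, which a coarse strategy cannot do.

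## Bibliography

[1] Bedaywi, M., Emmons, S., Haghtalab, N., Russell, S.: Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327 (2026)

[2] Blackwell, D.: Equivalent comparisons of experiments. Annals of Mathematical Statistics 24 (1953)

[3] Brown, N., Ganzfried, S., Sandholm, T.: Hierarchical abstraction, distributed equilibrium computation, and post-processing, with application to a champion no-limit Texas Hold'em agent. In: AAMAS (2015)

[4] Brown, N., Sandholm, T.: Superhuman AI for heads-up no-limit poker: Libratus beats top professionals. Science 359 (2018)

[5] Fu, Y., Yin, Q., Liu, S., Xu, P., Huang, K.: Beyond outcome-based imperfect-recall: Higher-resolution abstractions for imperfect-information games. arXiv:2510.15094 (2025)

[6] Ganzfried, S., Sandholm, T.: Potential-aware imperfect-recall abstraction with earth mover's distance in imperfect-information games. In: AAAI (2014)

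[7] Garbe, F., Hladký, J.: A tower lower bound for the degree relaxation of the Regularity Lemma. arXiv:2410.05023 (2024)

[8] Gensbittel, F., Pęski, M., Renault, J.: Value-based distance between information structures. Theoretical Economics 17 (2022); see also arXiv:1908.01008

[9] Gilpin, A., Sandholm, T.: Lossless abstraction of imperfect information games. Journal of the ACM 54(5) (2007)

[10] Gilpin, A., Sandholm, T., Sørensen, T.B.: Potential-aware automated abstraction of sequential games, and holistic equilibrium analysis of Texas Hold'em poker. In: AAAI (2007)

[11] Gowers, W.T.: Lower bounds of tower type for Szemerédi's uniformity lemma. Geometric and Functional Analysis 7 (1997)

[12] Johanson, M., Burch, N., Valenzano, R., Bowling, M.: Evaluating state-space abstractions in extensive-form games. In: AAMAS (2013)

[13] Kroer, C., Sandholm, T.: Extensive-form game abstraction with bounds. In: EC (2014)

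[14] Kroer, C., Sandholm, T.: Imperfect-recall abstractions with bounds in games. In: EC (2016)

[15] Kroer, C., Sandholm, T.: A unified framework for extensive-form game abstraction with bounds. In: NeurIPS (2018)

[16] Lanctot, M., Gibson, R., Burch, N., Zinkevich, M., Bowling, M.: No-regret learning in extensive-form games with imperfect recall. In: ICML (2012)

[17] Le Cam, L.: Sufficiency and approximate sufficiency. Annals of Mathematical Statistics 35 (1964)

[18] Moshkovitz, G., Shapira, A.: A tight bound for hypergraph regularity. Geometric and Functional Analysis 29 (2019)

[19] Tao, T.: Szemerédi's regularity lemma revisited. Contributions to Discrete Mathematics 1 (2006)

[20] Waugh, K., Schnizlein, D., Bowling, M., Szafron, D.: Abstraction pathologies in extensive games. In: AAMAS (2009)

[21] Wichardt, P.C.: Existence of Nash equilibria in finite extensive form games with imperfect recall: A counterexample. Games and Economic Behavior 63 (2008)

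## A Proof of Theorem 1

*Proof.* (i) Fix abstract strategies for the opponents of Player $i$, and any strategy $\tau$ of Player $i$ in the original game. The payoff of $\tau$ is $\mathbb E\,F(S^i,B^{-i},\omega)$, where $F\in[0,1]$ is the expected payoff when the strategies are run on the given hand and buckets and the given outcome is used.

Player $i$ can instead run an optimal simulator and play $\tau$ on the simulated cards. By perfect recall this is an abstract strategy. It earns $\mathbb E\,F(\tilde S^i,B^{-i},\omega)$, which is within $\delta_i$ of the payoff of $\tau$. Hence $\tau$ gains at most $\epsilon+\delta_i$.

(ii) Choose $i$ with $\delta_i=\delta(B)$. The distributions produced by simulators form a polytope. By the minimax theorem there is a function $\varphi$ with values in $[0,1]$ such that
$$\mathbb E\,\varphi(S^i,B^{-i},\omega)=w+\delta_i,\qquad\text{where } w=\max_{\text{simulators}}\mathbb E\,\varphi(\tilde S^i,B^{-i},\omega).$$

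Identify the buckets with elements of $\mathbb Z_k$, and define a public betting structure as follows. Before the deal, Player $i$ may stop and receive $w$. Otherwise, in each round $t$, Player $i$ announces a pair of cards, and each opponent $j$ announces some $y_t^j\in\mathbb Z_k$. At the end, each opponent announces keys $z_0^j,\dots,z_r^j\in\mathbb Z_k$. Player $i$ receives $\varphi$ evaluated at the announced hand, the buckets $y_t^j-z_t^j$, and $\omega$. In all cases the opponents share the remainder of 1 equally.

Consider the profile in which Player $i$ stops, while each opponent picks independent uniform keys, announces $y_t^j=B_t^j+z_t^j$, and finally reveals the keys. These are abstract strategies. No opponent can change the payoffs. The announcements $y_t^j$ are jointly uniform and independent of the deal. Thus any abstract strategy of Player $i$ that does not stop is a simulator, and earns at most $w$. So the profile is an abstract equilibrium. In the original game, Player $i$ earns $w+\delta_i$ by announcing the true cards. ∎

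## B Proof of Lemma 1

*Proof.* Given the board, the players' private cards are independent. Later public cards are independent of all earlier hands. Hence the distribution of $(S^i,B,\omega)$ factors as
$$P(\omega\mid S^i,B)\prod_{t=0}^r\Big[P(B_t^i\mid S_{t-1}^i)\,P(S_t^i\mid S_{t-1}^i,B_t^i)\prod_{j\ne i}P(L_t^j\mid B_{t-1}^j,C_t)\Big].$$
Define conditional distributions on null events arbitrarily, and set
$$R_0(B,\omega)=P(\omega\mid B)\prod_{t=0}^r\Big[P(B_t^i\mid B_{t-1}^i)\prod_{j\ne i}P(L_t^j\mid B_{t-1}^j,D_t)\Big],$$
$$R(S^i,B,\omega)=R_0(B,\omega)\prod_{t=0}^rP(S_t^i\mid S_{t-1}^i,B_t^i).$$
Both are probability distributions, since they describe sequential sampling. Comparing factors gives
$$\mathrm{KL}(P\,\|\,R)=e^i+\sum_{t=0}^r\Big(b_t^i+\sum_{j\ne i}a_t^j\Big)=:\Delta.$$
By Pinsker's inequality, $\mathrm{TV}(P,R)\le\sqrt{\Delta/2}$. Taking marginals, the distribution of $(B,\omega)$ is within the same distance of $R_0$.

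Now use the kernels $P(S_t^i\mid S_{t-1}^i,B_t^i)$ as a simulator. The distribution of $(\tilde S^i,B,\omega)$ is obtained from that of $(B,\omega)$ exactly as $R$ is obtained from $R_0$. It is therefore within $\sqrt{\Delta/2}$ of $R$. The triangle inequality gives $\delta_i\le\sqrt{2\Delta}$. ∎

## C Proof of Lemma 2

We first record a rounding fact.

**Proposition 1.** *Let $Y,Z,S$ be finitely-valued random variables, where $Y$ and $Z$ have at most $k$ and $k'$ values. There is a function $Q$ of $S$, with at most $(2k/\eta+2)^{kk'}$ values, such that*
$$H(Y\mid Z,Q)\le H(Y\mid Z,S)+\eta/2.$$
*Consequently, $I(Y;S\mid Z,Q')\le\eta/2$ for every function $Q'$ of $S$ that determines $Q$.*

*Proof.* Let $Q$ list the numbers $P(Y=y\mid Z=z,S)$, each rounded up to a multiple of $\eta/(2k)$. For each $z$, the rounded numbers sum to at most $1+\eta/2$. Normalizing them gives a distribution $q(\cdot\mid z,Q)$ with $P(y\mid z,S)\le(1+\eta/2)\,q(y\mid z,Q)$. Therefore
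$$H(Y\mid Z,Q)\le\mathbb E[-\ln q(Y\mid Z,Q)]\le H(Y\mid Z,S)+\eta/2.\qquad∎$$

*Proof of Lemma 2.* We use induction on $t$.

For $t=0$, apply Proposition 1 for each $i$, with $Y=L^i$, $S=C_0$ and constant $Z$. Let $D_0$ list the results. Then $a_0^i\le\eta$ and $b_0^i=0$. The size is at most $x(x^2+2)^{nx}\le2^{x^4}$.

For $t\ge1$, maintain a function $D$ of $C_t$ and functions $Z^i$ of $S_{t-1}^i$, all initially constant. Repeat the following pass.

1. For each $i$, let $Q^i$ come from Proposition 1 with $Y=(D,L^i)$, $S=S_{t-1}^i$ and constant $Z$.
2. Apply the induction hypothesis to the labels $(Z^i,Q^i)$. Replace each $Z^i$ by the resulting bucket $B_{t-1}^i$.
3. If $I(L^i;C_t\mid Z^i,D)\le\eta$ for all $i$, set $D_t=D$ and stop.
4. Otherwise choose a violating $i$. Apply Proposition 1 with $Y=L^i$, $Z=Z^i$ and $S=C_t$, and append the result to $D$.

When the process stops, step 1 ensures $b_t^i\le\eta$ and step 3 ensures $a_t^i\le\eta$. The last execution of step 2 supplies the earlier rounds.

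To count passes, consider $\sum_iH(L^i\mid Z^i,D)$. It starts at no more than $n\ln x$. It never increases, because $D$ and the $Z^i$ are only refined. Step 4 lowers it by more than $\eta/2\ge1/x$. So there are at most $x^2\ln x+1\le x^3$ passes.

Suppose $y\ge x$ bounds the number of values of $D$ and of each $Z^i$ at the start of a pass. The labels in step 2 have at most $y(y^3+2)^{y^2}\le2^{y^4}$ values. Since $4y^4\le2^y$ for $y\ge20$, each new $Z^i$ has at most
$$y'=A_{t-1}\big(2^{4y^4}\big)\le A_{t-1}^{(3)}(y)$$
values. The new $D$ has at most $y(x^2+2)^{xy'}\le2^{2^{y'}}$ values. So the next pass can use the bound $A_{t-1}^{(5)}(y)$.

The final bucket $(Z^i,D,L^i)$ at most cubes the last bound, which costs one more application of $A_{t-1}$. The size is thus at most
$$A_{t-1}^{(5x^3+1)}(x)\le A_t(5x^3+1+x)\le A_t(x^4).\qquad∎$$

## D Proof of Theorem 2

*Proof.* Put $\eta=\epsilon^2/(8n(r+2))$. For an independent deal, Lemma 1 gives $\delta\le\epsilon/2$ whenever all of $a_t^i,b_t^i,e^i$ are at most $\eta$.

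(i) Fix a board $C_r$. Let $\mu$ be the sum of the players' conditional strength distributions, so that $\mu$ has mass $n$. Put $\theta=\epsilon/(2n)$. Cut the real line at the points where the cumulative mass first reaches $\theta,2\theta,\dots$. The cut points and the open intervals they leave form at most $2n/\theta+1$ ordered cells. Each open interval has mass at most $\theta$.

Let $L^i$ be the position of the cell containing Player $i$'s strength, and let $\omega'$ be the ranking of these positions. Then $\omega'=\omega$ unless two strengths lie in the same open interval. The strengths are independent given the board, so this has probability at most
$$\tfrac12\sum_{\text{open intervals }J}\mu(J)^2\le\theta n/2=\epsilon/4.$$

Apply Lemma 2 to these labels with $t=r$. For the outcome $\omega'$ we have $e^i=0$, so the deficiency is at most $\epsilon/2$. Replacing $\omega'$ by $\omega$ moves each of the two distributions in the definition of $\delta_i$ by at most $\epsilon/4$. Hence $\operatorname{err}(B)=\delta(B)\le\epsilon$. The size is at most $A_r(x^4)$, with $x$ polynomial in $nr/\epsilon$.

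(ii) First suppose the deal is independent. Let $x=\lceil\max\{20,n,2/\eta,\log_2|\Omega|\}\rceil$. Starting with constant labels, apply Lemma 2 with $t=r$, and stop if every $e^i\le\eta$. Otherwise choose $i$ with $e^i>\eta$, and let $Q$ come from Proposition 1 with $Y=\omega$, $Z=B^{-i}$ and $S=S^i$. Repeat, with label $(B_r^i,Q)$ for Player $i$ and label $B_r^j$ for each $j\ne i$.

The next abstraction $B'$ determines $(B^{-i},Q)$. Therefore
$$H(\omega\mid B')\le H(\omega\mid B^{-i},S^i)+\eta/2<H(\omega\mid B)-\eta/2,$$
and there are at most $x^2+1$ passes.

If the labels have at most $y\ge x$ values, the abstraction has size at most $y'=A_r(y^4)\le A_r^{(2)}(y)$. The next labels have at most
$$y'\big(y'2^{y'}+2\big)^{(2y')^{y'}}\le A_0^{(3)}(y')\le A_r^{(5)}(y)$$
values. So the final size is at most $A_r^{(5x^2+5)}(x)\le A_{r+1}(x^4)$.

Now suppose the cards have distribution at most $K\Pi$, where $\Pi$ is a product distribution. Draw cards from $\Pi$ and accept them with probability $P(\text{cards})/(K\Pi(\text{cards}))$. On acceptance, draw $\omega$ as under $P$. On rejection, use a new outcome $\bot$. This is an independent deal. Extend any betting structure by paying zero at $\bot$. The expected payoffs of every profile are then exactly $1/K$ times their values under $P$. So an abstraction with error $\epsilon/K$ for the new deal has error at most $\epsilon$ for $P$. ∎

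## E Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Consider words of length $N=2^\ell$ over an alphabet of size $q=2^{\beta_t}$. Put $a=8N/q=2^{\ell-\beta_t+3}$. The fraction of words that agree with a given word in at least $a$ positions is at most
$$\binom Na q^{-a}\le(e/8)^a<2^{-a}.$$
We can therefore greedily choose $2^a\ge2^\lambda$ words, any two of which agree in fewer than $a$ positions. Let $\mathrm{Enc}(V,J)$ be letter $J$ of word $V$. ∎

*Proof of Lemma 4.* Let $f_t(k)$ be the output length of a level-$t$ gadget with parameter $k$. Then
$$f_0(\ell)=2^{\ell-\beta_1+3},\qquad f_t(k)=f_{t-1}^{(k)}(3\beta_t).$$
We have $f_0(\ell)\ge\ell$ for $\ell\ge3\beta_1$, and $\beta_{t-1}>\beta_t$ for $t\ge2$. By induction, $f_t(k)\ge3\beta_t$ for $t\ge1$, and every level-$t$ index has length $\ell\ge3\beta_t$.

We check the length of the corresponding value. For Player 2 it is $\ell\le2^{\ell-\beta_t+3}$. For Player 1 at level 1 it is exactly $2^{\ell-\beta_1+3}$. For Player 1 at level $t\ge2$ it is
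$$(\beta_t+1)(2\ell+3)\le2^{\ell/3}\cdot8\cdot2^{\ell/3}\le2^{\ell-\beta_t+3}.$$
So Lemma 3 applies to every claim.

For $\ell\ge3\beta_1$ we have $f_0(\ell)-\beta_1\ge A_0(\ell-\beta_1)$. Thus $f_1(k)\ge A_0^{(k)}(2\beta_1)\ge A_1(k)$, and induction gives $f_t(k)\ge A_t(k)$. The output of a level-1 gadget is $X_k=N_k$, the value of a claim of Player 1. Higher gadgets inherit their output from a subgadget. This proves (a).

By induction, the tape of a level-$t$ gadget is determined by $h,c_1,\dots,c_t$. This gives (b).

For (c), consider any gadget of level $t\ge1$. Its level-$t$ symbols and the index $T_0$ lie on its tape. Its other level-$t$ indices are $X_j$ and $T_j$ with $j\ge1$. These are values of claims in the preceding stage, owned by Player 1 and Player 2 respectively. Finally, the tape of each subgadget is the value of the claim listed just before that subgadget's claims. Induction on the level gives (c). ∎

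## F Proof of Theorem 3

*Proof.* We use the main gadget. Player 1 receives $h$ in round 0, and $c_t$ is the public card of round $t$ for $1\le t\le r$. If $d=r+1$, then $c_d$ is Player 2's private card in round 0.

Player 1 reports the values of their level-$t$ claims in round $t-1$. Player 2 does so in round $\min\{t,r\}$. All reports are sealed. A *lie* is a reported value that differs from the true value. By Lemma 4(b), a reporting player knows the true values of the claims being reported, and each of their true indices is uniform and independent of that player's information.

To *test* a claim, the referee checks that its reported value, encoded at its index, gives its symbol. The index and symbol are read from the places given by Lemma 4(c). Whenever that place is another claim, its reported value is used.

**Undetected lies.** Suppose one player is truthful, and let $\Lambda$ be the event that the other player lies about some claim. Fix a set of the second player's claims, all of level $t$. Call that player *lucky* on the set if they lie on it and the first such lie $\tilde V\ne V$ satisfies $\mathrm{Enc}(\tilde V,J)=\mathrm{Enc}(V,J)$ at the true index $J$.

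All claims in the set are reported at the same time. Condition on the player's information and randomness at that time. This fixes the first lie and its true value, and leaves $J$ uniform. Lemma 3 gives
$$\Pr[\text{lucky on the set}]\le2^{3-\beta_t}\Pr[\Lambda].\tag{1}$$
We will also use $\sum_{t=1}^d2^{3-\beta_t}\le2^{4-\beta}$.

**Coarse strategies lie.** By Lemma 4(a), Player 1 reports a uniform string of at least $A_d(m)$ bits in round 0. A $k$-coarse strategy reports it correctly with probability at most $k2^{-A_d(m)}$. For $k<A_d(m)$ this gives
$$\Pr[\Lambda]\ge1/2.\tag{2}$$

**Case (ii).** Take $\beta=7$, and let $\omega$ be the tape of the main gadget, which has $14m+21$ bits. The referee tests all claims in order. The owner of the first failed claim receives 0, and the other player receives 1. If no claim fails, both receive $1/2$.

Against a truthful opponent, every test before the first lie passes. The first lie is tested with its true index and symbol. So it fails unless the liar is lucky on the set of all their claims of some level. By (1), this has probability at most $\Pr[\Lambda]/8$. The liar therefore earns at most
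$$\tfrac12\big(1-\Pr[\Lambda]\big)+\tfrac18\Pr[\Lambda]=\tfrac12-\tfrac38\Pr[\Lambda].$$
This holds for either player. Hence truthful reporting is optimal and $v=1/2$. By (2), we may take $\gamma=3/16$.

**Case (i): scoring the stages separately.** A showdown cannot show the whole tape to the referee, so we arrange to test a single random stage. Take $\beta=\lceil\log_2(256m^3)\rceil$.

For each stage $s\in\{1,\dots,2m\}$, test its claims in order, using the true $(T_0,\sigma_s)$ and the reported input. Let $g_s=-1$ if the first failed claim belongs to Player 1, $g_s=1$ if it belongs to Player 2, and $g_s=0$ if none fails. Put
$$w_s=2m+1-s,\qquad G=\sum_sw_sg_s.$$
Then $|G|\le3m^2$. We show that
$$\mathbb E\,G\le-\tfrac12\Pr[\Lambda]\ \text{ if Player 2 is truthful},\qquad \mathbb E\,G\ge\tfrac12\Pr[\Lambda]\ \text{ if Player 1 is truthful}.\tag{3}$$

Group the deviating player's claims by stage and level. Let $\Lambda'\subseteq\Lambda$ be the event that this player is lucky on some group. By (1),
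$$\Pr[\Lambda']\le2m\cdot2^{4-\beta}\Pr[\Lambda]\le\Pr[\Lambda]/(8m^2).$$

Call a stage *clean* if it has no input or its input is reported correctly. Consider the event $\Lambda\setminus\Lambda'$. A clean stage without a lie contributes zero. In a clean stage $s$ with a lie, the first lie is the first failed test, so the deviator loses $w_s$.

If stage $s$ is not clean, its input is a claim of the deviator in stage $s-1$, about which they lied. The owners of inputs alternate, so stage $s-1$ is clean. The deviator thus loses $w_s+1$ in stage $s-1$ and gains at most $w_s$ in stage $s$. These pairs of stages are disjoint. Either there is such a pair, or there is a lie in a clean stage. So the deviator loses at least 1 in total.

On $\Lambda'$ the deviator gains at most $3m^2$, and outside $\Lambda$ the gain is zero. The expected gain is at most $-\Pr[\Lambda]+4m^2\Pr[\Lambda']\le-\Pr[\Lambda]/2$. This proves (3).

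**Case (i): choosing a stage.** Add independent uniform elements $\xi,\xi'\in\mathbb Z_{2m}$ to $h$ and $c_r$ respectively. Let $s^*=\xi+\xi'$, viewed as an element of $\{1,\dots,2m\}$, and put
$$\Theta=(s^*,T_0,\sigma_{s^*}).$$
Identify the set of all such triples with $\{1,\dots,M\}$, where $M=2m\cdot2^{4\beta}\le2^{37}m^{13}$. For a triple $\theta=(s,T,\sigma)$, let $g(\theta)$ be $w_sg_s$ computed from the reports with $(T,\sigma)$ in place of $(T_0,\sigma_s)$. Then $|g|\le2m$.

Player 1 reports all claims before seeing $\xi'$, and Player 2 never sees $\xi$. Truthful reports depend on neither. So when either player is truthful, $s^*$ is uniform and independent of all drawn strings and reported claim values. In that case
$$\mathbb E\,g(\Theta)=\mathbb E\,G/(2m).\tag{4}$$

**Case (i): the showdown.** Player 1's strength is $\Theta$, which is determined by $S^1$. Player 2's strength is an independent private card, uniform on $\{\frac12,\frac32,\dots,M-\frac12\}$. Let $\omega=1$ if Player 1 is stronger and $\omega=0$ otherwise. Then $\mathbb E[M\omega\mid S^1]=\Theta$.

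In round $r$, Player 1 makes a sealed report $\tilde\Theta\in\{1,\dots,M\}$. The truthful strategy reports $\Theta$. Before rescaling, Player 1's payoff is
$$U=g(\tilde\Theta)-4m(\tilde\Theta-M\omega)^2.$$
Put $v_0=-4m\,\mathbb E(\Theta-M\omega)^2$. Since $\tilde\Theta$ is independent of $\omega$ given $S^1$,
$$\mathbb E\,U=v_0+\mathbb E\big[g(\tilde\Theta)-4m(\tilde\Theta-\Theta)^2\big]\le v_0+\mathbb E\,g(\Theta),$$
with equality if $\tilde\Theta=\Theta$. The inequality holds because an incorrect $\tilde\Theta$ raises $g$ by at most $4m$ and costs at least $4m$.

By (3) and (4), a truthful Player 1 earns at least $v_0$. Against a truthful Player 2, Player 1 earns at most $v_0-\Pr[\Lambda]/(4m)$. So the value is $v_0$, and truthful reporting is optimal for both players. By (2), a $k$-coarse strategy loses at least $1/(8m)$.

Finally, $U$ lies in an interval of length $8mM^2$. After rescaling to $[0,1]$, the loss is at least $1/(64m^2M^2)\ge2^{-80}m^{-28}$. ∎

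## G Proof of Corollary 1

*Proof.* Let $F(s^1,s^2,\omega)\in[0,1]$ be Player 1's payoff in the game of Theorem 3 when the truthful strategies are run on hands $s^1$ and $s^2$. The two hands need not agree on the board.

(i) Let $\tilde S^1$ and $\tilde S^2$ come from optimal simulators with independent randomness. Playing truthfully on $\tilde S^1$ is a $k$-coarse strategy with $k<A_d(m)$. Hence
$$\mathbb E\,F(\tilde S^1,S^2,\omega)\le v-\gamma,\qquad\mathbb E\,F(S^1,\tilde S^2,\omega)\ge v.$$
Applying Player 1's simulator to both distributions in the definition of $\delta_2$ shows that the first expectation is within $\delta_2$ of $\mathbb E\,F(\tilde S^1,\tilde S^2,\omega)$. Likewise, the second is within $\delta_1$ of it. So $\delta(B)\ge\gamma/2$, and Theorem 1(ii) applies.

(ii) We adapt the duality argument of [8] to several rounds. Suppose that every zero-sum betting structure has values under $P$ and $P'$ that differ by less than $\gamma/2$. Primes denote variables of $P'$. A *translator* is a randomized map from a player's hands in one deal to their hands in the other, whose round-$t$ output uses only cards from rounds up to $t$.

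We claim that there are translators $\mu_1$ and $\nu_2$ with
$$\mathrm{TV}\big((\mu_1S^1,S^2,\omega),\,(S'^1,\nu_2S'^2,\omega')\big)<\gamma/2.\tag{5}$$
The two families of distributions are polytopes. If (5) fails, the minimax theorem gives a function $\varphi$ with values in $[0,1]$ such that
$$\min_{\nu_2}\mathbb E\,\varphi(S'^1,\nu_2S'^2,\omega')-\max_{\mu_1}\mathbb E\,\varphi(\mu_1S^1,S^2,\omega)\ge\gamma/2.$$
Let Player 1 report a hand of $P'$ and Player 2 a hand of $P$, by sealed moves in each round, with payoff $\varphi$ to Player 1. Under $P'$, a truthful Player 1 secures the minimum above. Under $P$, a truthful Player 2 holds the payoff to the maximum above. The two values then differ by at least $\gamma/2$, a contradiction.

Exchanging $P$ and $P'$ gives translators $\nu_1$ and $\mu_2$ with
$$\mathrm{TV}\big((\nu_1S'^1,S'^2,\omega'),\,(S^1,\mu_2S^2,\omega)\big)<\gamma/2.\tag{6}$$
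Apply $\nu_1$ to the first coordinate in (5), and $\nu_2$ to the second coordinate in (6). The triangle inequality gives
$$\mathrm{TV}\big((\nu_1\mu_1S^1,S^2,\omega),\,(S^1,\nu_2\mu_2S^2,\omega)\big)<\gamma.$$
Playing truthfully on $\nu_1\mu_1S^1$ is $k$-coarse with $k<A_d(m)$, because the round-0 move passes through a round-0 hand of $P'$. So $\mathbb E\,F\le v-\gamma$ under the first distribution, while $\mathbb E\,F\ge v$ under the second. This is a contradiction. ∎
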